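# THE ORDER AT WHICH HIGHER-ORDER MULTIPLIER RULES EXHAUST THE FIRST $r$ DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplier rule of high order may impose conditions on the low-order derivatives of a problem that the rules of low order miss. We determine when this process ends. Consider smooth finite-dimensional nonlinear programs with regular equality constraints and $j$ active inequality constraints. Let $N(r,j)$ be the least order at which the multiplier rule implies, in every dimension, all necessary conditions that are valid for $C^r$ data and involve only the first $r$ derivatives at the point. We compute $N(r,j)$ for all $r$ and $j$. It is finite if and only if $r\le2$ or $r+j\le5$. The finite values equal $r$, except that $N(3,1)=6$ and $N(3,2)=N(4,1)=12$. In particular, with three inequality constraints no rule of finite order exhausts even the third derivatives.

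**Key words.** higher-order necessary conditions, critical directions, singular arcs, quadratic forms, mathematical programming

## 1. Introduction

Let NP denote the problem of minimizing $\phi_0(x)$ over $x\in\mathbb R^d$ subject to

$$\phi_i(x)\le0,\quad i=1,\dots,j,\qquad \psi(x)=0. \tag{1.1}$$

The point under examination is the origin. The real functions $\phi_i$ and the $\mathbb R^k$-valued map $\psi$ are $C^\infty$ near the origin and vanish there, so inactive constraints have been discarded. We assume that $\psi'(0)$ is onto. The cases $j=0$ and $k=0$ are allowed, and no qualification is imposed on the inequalities.

Bernstein [5] gave a general method for deriving multiplier rules of any order, with multipliers depending on the critical directions. He wrote out the rules of orders one, two and three for NP. He also observed, following Messerli and Polak [16], that on a curved constraint set a second-order rule can yield conditions on first derivatives which the first-order rule does not [5, Thm. 5.3 and Remark 5.3].

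A similar effect occurs for third derivatives in NP itself. Consider

$$\text{minimize } w^2-2t^3\quad\text{subject to}\quad t^3-w^2\le0. \tag{1.2}$$

Both functions equal $-t^3/2$ on the cusp $w^2=\frac32t^3$. Hence the origin solves no problem having the same derivatives as (1.2) through order three. Yet it satisfies the multiplier rules of orders one through five, and is first rejected at order six.

This raises the following question. *How far must one go in the sequence of rules before nothing more can be learned about the first $r$ derivatives?* Let $N(r,j)$ be the least order that suffices for all problems with $j$ inequality constraints, whatever the dimension. The Main Theorem gives the following values.

| $N(r,j)$ | $j=0$ | $j=1$ | $j=2$ | $j\ge3$ |
|---|---|---|---|---|
| $r=1$ | 1 | 1 | 1 | 1 |
| $r=2$ | 2 | 2 | 2 | 2 |
| $r=3$ | 3 | **6** | **12** | $\infty$ |
| $r=4$ | 4 | **12** | $\infty$ | $\infty$ |
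| $r=5$ | 5 | $\infty$ | $\infty$ | $\infty$ |
| $r\ge6$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

The first two rows belong to the classical no-gap theory [4], [13]. The finite entries of the first column follow easily from the splitting lemma, and no novelty is claimed for them. Related unconstrained tests appear in [1], [2], [10]. To our knowledge, the entries 6, 12, 12 and the location of the infinite entries are new.

Necessary conditions of arbitrary order are developed in [5], [7], [11], [15], [17]. Our concern is the converse question of what such conditions imply. The need for arcs with zero initial velocity is familiar in rigidity theory [8], [10]. For polynomial data, quantitative curve selection [3] provides arcs with degree bounds exponential in the dimension. The closest dimension-free result known to us is that of Ahmadi and Zhang [1]: a point that is not a local minimum of a cubic polynomial admits a descent parabola.

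Section 2 states the Main Theorem and translates it into a statement about arcs. Section 3 treats the elementary entries. The upper bounds 6, 12, 12 are proved in §§ 4 and 5, and the lower bounds in § 6. Two algebraic lemmas are placed in the Appendix.

We close this section with notation and three standard facts. The homogeneous Taylor terms of $\phi_i$ of degrees two and three are $Q_i$ and $C_i$. The term of degree $m$ of a function $g$ is $g_m$. An *arc* is a $C^\infty$ germ $x(\alpha)$ with $x(0)=0$. Inequalities along an arc are meant for small $\alpha>0$, and "ord" is the order of vanishing at $\alpha=0$. For positive quantities, $A\asymp B$ means $A=O(B)$ and $B=O(A)$. We pass to subsequences without comment and often omit the sequence index $\nu$. A zero of a function is *regular* if the gradient there is nonzero.

**PROPOSITION 1.1** (splitting lemma; see [12, App. C.6]). *Let $f(z,w)$ be smooth, with $f(0)=0$, $f'(0)=0$ and $f_{zz}(0)$ positive definite. After a smooth local change of coordinates preserving $w$, we have $f=|z|^2+g(w)$.*

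**PROPOSITION 1.2.** *Let $Q_0,Q_1$ be quadratic forms and $c_0,c_1\in\mathbb R$. Suppose no $z$ satisfies $Q_i(z)+c_i<0$ for both $i$. Then there is $s\in[0,1]$ with $(1-s)Q_0+sQ_1\ge0$ and $(1-s)c_0+sc_1\ge0$.*

**PROPOSITION 1.3** ([6, Thm. 4.5.1]). *An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros.*

Proposition 1.2 follows by separation from Dines' theorem [9] that the range of $(Q_0,Q_1)$ is convex. For $c_0=c_1=0$ it is Yuan's lemma [18].

## 2. The Main Theorem

For $l=(l_0,\dots,l_j,l_\psi)$ let $L(x,l)=\sum l_i\phi_i(x)+l_\psi\cdot\psi(x)$. Given a polynomial arc

$$\xi(\alpha)=\alpha y_1+\dots+\alpha^{n-1}y_{n-1},$$

let $Y_{is}$ be the coefficient of $\alpha^s$ in $\phi_i(\xi(\alpha))$. Any of the vectors $y_s$ may be zero. Call $\xi$ *critical* if $\psi(\xi(\alpha))=O(\alpha^n)$ and, for each $i$, the first nonzero number among $Y_{i1},\dots,Y_{i,n-1}$, if any, is negative. Let $I(\xi)$ be the set of $i$ for which all these numbers vanish.

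**RULE $\mathrm R_n$.** For every critical $\xi$ there exists $l\ne0$ such that

$$l_i\ge0\ \ (0\le i\le j),\qquad l_i=0\ \ (i\notin I(\xi)),\qquad L_x(0,l)=0, \tag{2.1}$$

$$\frac{d^n}{d\alpha^n}L(\xi(\alpha),l)\Big|_{\alpha=0}\ge0. \tag{2.2}$$

For $n=1,2,3$ these are the three parts of [5, Thm. 6.1], with the whole space as the set of variations. For the sign condition at general $n$, see [15] and [5, § 7].

**DEFINITION 2.1.** The origin is an *$r$-candidate* if it is a local solution of some problem with $C^r$ data whose derivatives at the origin agree with those of NP through order $r$. The number $N(r,j)$ is the least $n$ such that, for every NP with $j$ inequality constraints and arbitrary $d$ and $k$, Rule $\mathrm R_n$ implies that the origin is an $r$-candidate. If there is no such $n$, then $N(r,j)=\infty$.

Thus being an $r$-candidate is the strongest necessary condition that is valid for $C^r$ data and involves only the first $r$ derivatives at the point.

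**MAIN THEOREM.** *Let $r\ge1$ and $j\ge0$. Then $N(r,j)$ is finite if and only if $r\le2$ or $r+j\le5$. Moreover,*

$$N(3,1)=6,\qquad N(3,2)=N(4,1)=12,$$

*and $N(r,j)=r$ in the other finite cases.*

*Remark 2.1.* If $\psi'(0)$ is not onto, every $\mathrm R_n$ holds with one of the multipliers $(0,\pm l_\psi)$, where $l_\psi\ne0$ annihilates the range of $\psi'(0)$. This is why we assume surjectivity. Abnormality of the inequality constraints, on the other hand, is not the source of the phenomenon; see Corollary 6.1.

Put $F=\max_{0\le i\le j}\phi_i$. An *$n$-arc* is an arc in $\{\psi=0\}$ along which $F\le-c\alpha^n$ for some $c>0$. An *$r$-descent* is a sequence of nonzero points $x_\nu\to0$ in $\{\psi=0\}$ with $F(x_\nu)\le-c|x_\nu|^r$ for some $c>0$.

**PROPOSITION 2.1.** *Rule $\mathrm R_n$ fails if and only if there is an $n$-arc.*

*Proof.* Let $\xi$ be critical, and let $\Psi$ be the coefficient of $\alpha^n$ in $\psi(\xi(\alpha))$. By Motzkin's theorem of the alternative and the surjectivity of $\psi'(0)$, no $l\neq0$ satisfies (2.1) and (2.2) exactly when some $z$ satisfies

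$$\phi_i'(0)z+Y_{in}<0\quad(i\in I(\xi)),\qquad\psi'(0)z+\Psi=0.$$

Given such a $z$, project $\xi(\alpha)+\alpha^nz$ smoothly onto $\{\psi=0\}$. This changes it by $O(\alpha^{n+1})$ and produces an $n$-arc. Conversely, the Taylor polynomial of degree $n$ of an $n$-arc supplies $\xi$ and $z$. $\square$

**PROPOSITION 2.2.** *The origin is an $r$-candidate if and only if there is no $r$-descent.*

*Proof.* Let $x_\nu$ be an $r$-descent, and let $\tilde\phi_i,\tilde\psi$ be $C^r$ data as in Definition 2.1. Since $\tilde\psi'(0)$ is onto, there are zeros $\tilde x_\nu=x_\nu+o(|x_\nu|^r)$ of $\tilde\psi$. All $\tilde\phi_i(\tilde x_\nu)$ are eventually negative, so the origin is not a local solution.

Now suppose there is no $r$-descent. Then there are positive $\varepsilon_m\to0$ such that, for large $m$,

$$F(x)>-\varepsilon_m2^{-mr}\quad\text{if }\psi(x)=0\text{ and }1\le2^m|x|\le2.$$

Let $\chi\ge0$ be smooth, supported in $\frac12<|x|<4$, and equal to one on $1\le|x|\le2$. The function $\sum_m\varepsilon_m2^{-mr}\chi(2^mx)$ is $C^r$, and its derivatives through order $r$ vanish at the origin. Adding it to every $\phi_i$ makes $F$ positive on a punctured neighborhood of the origin in $\{\psi=0\}$. The origin is then a local solution. $\square$

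Both notions are invariant under smooth changes of coordinates. Using a chart on $\{\psi=0\}$, **we assume from now on that $k=0$**. Then $N(r,j)$ is the least $n$ such that every family of $j+1$ functions with an $r$-descent has an $n$-arc. The functions now play symmetric roles.

An $n$-arc is also an $(n+1)$-arc, and an $r$-descent is also an $(r+1)$-descent. A function may be repeated in a family. Hence $N$ is nondecreasing in both arguments. The example $\phi_i(t)=-t^r$ shows that $N(r,j)\ge r$.

*Remark 2.2.* Each individual family with an $r$-descent has an $n$-arc for some $n$. To see this, apply the curve selection lemma [6] to the semialgebraic set where all the Taylor polynomials of degree $r$ are less than $-c|x|^r/2$. Thus $N(r,j)=\infty$ means that infinitely many of the rules reject a problem that passes all earlier rules and whose nonoptimality is already determined by $r$ derivatives.

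## 3. Elementary cases and a reduction

**PROPOSITION 3.1.** *$N(r,j)=r$ if $r\le2$, or if $j=0$ and $r\le5$.*

*Proof.* Let $x_\nu$ be an $r$-descent with $x_\nu/|x_\nu|\to y$. If $r=1$, then $\alpha y$ is a 1-arc. If $r=2$, then $\phi_i'(0)y\le0$ for all $i$. For a large fixed $\nu$, the vector $z=x_\nu/|x_\nu|^2$ satisfies $\phi_i'(0)z+Q_i(y)<0$. Hence $\alpha y+\alpha^2z$ is a 2-arc.

Let $j=0$ and $3\le r\le5$, and suppose there is no 2-arc. By Proposition 1.1 we may write $\phi_0=|z|^2+g(w)$ with $g=O(|w|^3)$, and $g$ has an $r$-descent. If $g_3\ne0$, a line is a 3-arc. If $g_3=0$, then $r\ge4$, and a negative value of $g_4$ gives a 4-arc. Otherwise $g_4\ge0$ and $r=5$. A limit direction $y$ of the descent then has $g_4(y)=0$ and $g_5(y)<0$, which gives a 5-arc. $\square$

**LEMMA 3.1.** *Suppose $\phi_i'(0)\ne0$.*

I. *If the other functions have an $n$-arc in $\{\phi_i=0\}$, then the whole family has an $n$-arc.*

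II. *Suppose some $h$ satisfies $\phi_i'(0)h>0$ and $\phi_s'(0)h<0$ for all $s\ne i$. If the whole family has an $r$-descent, then the other functions have an $r$-descent in $\{\phi_i=0\}$.*

*Proof.* For I, add $\varepsilon\alpha^nh$ to the arc, where $\phi_i'(0)h<0$ and $\varepsilon>0$ is small. For II, choose $\tau_\nu>0$ with $\tau_\nu=O(|x_\nu|)$ and $\phi_i(x_\nu+\tau_\nu h)=0$. At these points the other functions are at most
$$-c|x_\nu|^r-c'\tau_\nu\le-c''|x_\nu+\tau_\nu h|^r.\qquad\square$$

## 4. Third derivatives with at most two inequalities

**THEOREM 4.1.** *$N(3,1)\le6$ and $N(3,2)\le12$.*

The main case is that of vanishing gradients.

**LEMMA 4.1.** *Let $j\le2$. Suppose all $\phi_i'(0)$ vanish and there is no 2-arc. Let $x_\nu$ be a 3-descent with $x_\nu/|x_\nu|\to y$. Then there is a 12-arc with $x(\alpha)/|x(\alpha)|\to y$. If $j\le1$, it can be chosen to be a 6-arc.*

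*Proof.* Since there is no 2-arc,

$$\text{the forms }Q_i\text{ are never all negative at one point.} \tag{4.1}$$

Write $x_\nu=t_\nu(y+z_\nu)$ with $t_\nu=|x_\nu|$ and $z_\nu\to0$. All $Q_i(y)$ are nonpositive. Let $I=\{i:Q_i(y)=0\}$ and $q(z)=(Q_i(y+z))_{i\in I}$. For a small $\delta>0$, put $b_i=C_i(y)+\delta$. Then, for large $\nu$,

$$q_i(z_\nu)\le-t_\nu(b_i+\delta),\qquad i\in I. \tag{4.2}$$

Define the cone $\Lambda=\{\lambda\in\mathbb R^I:\lambda\ge0,\ \lambda\cdot q'(0)=0\}$.

*Step 1. A criterion.* Suppose analytic arcs $z(\alpha)$ and $t(\alpha)>0$ satisfy, for some constant $K$,

$$q_i(z)\le Kt\quad(i\in I),\qquad\lambda\cdot(q(z)+tb)\le0\quad(\lambda\in\Lambda). \tag{4.3}$$

We claim that there is a $(3\operatorname{ord}t)$-arc with limit direction $y$.

The limits $\beta_i=\lim q_i(z)/t$ exist in $[-\infty,\infty)$. Apply Farkas' lemma to the indices with finite $\beta_i$. By (4.3), it gives $\xi$ with $\beta_i+b_i+q_i'(0)\xi\le0$ for these indices. Along $x=t(y+z+t\xi)$ we then have

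$$\phi_i(x)/t^3\to\beta_i+q_i'(0)\xi+C_i(y)\le-\delta.$$

For all other indices, including those outside $I$, the quotient tends to $-\infty$. This proves the claim.

*Step 2. Simple cases.* If $\lambda\cdot b\le0$ on $\Lambda$, take $z=0$ and $t=\alpha$ in (4.3). If $q'(0)=0$, then $q$ is homogeneous of degree two, and we take $z=\alpha z_\nu$ and $t=\alpha^2t_\nu$.

It is impossible that $\lambda\cdot b\ge0$ throughout $\Lambda$. Indeed, Farkas' lemma would give $\xi$ with $q'(0)\xi\le b$. By (4.2), all $Q_i$ would then be negative at $y+z_\nu+t_\nu\xi$ for large $\nu$, contrary to (4.1).

We may therefore assume that $q'(0)\ne0$ and that $\lambda\cdot b$ takes both signs on $\Lambda$. Then $\dim\Lambda\ge2$, which forces $I=\{0,1,2\}$ and $\operatorname{rank}q'(0)=1$. In particular, the proof is complete for $j\le1$.

*Step 3. Two quadratic forms.* The $q_i'(0)$ are multiples of one linear form. If two or more are nonzero, their signs cannot all agree, since $\dim\Lambda=2$. After relabeling,

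$$q_2'(0)=\ell\ne0,\qquad q_i'(0)=-\kappa_i\ell,\quad\kappa_i\ge0\quad(i=0,1).$$

The cone $\Lambda$ is generated by positive multiples $\lambda^0$ of $(1,0,\kappa_0)$ and $\lambda^1$ of $(0,1,\kappa_1)$. Interchanging the indices 0 and 1 if necessary, normalize them so that $\lambda^0\cdot b=-1$ and $\lambda^1\cdot b=1$. Set

$$G=\sum_i\lambda^0_iQ_i,\qquad H=-\sum_i\lambda^1_iQ_i,\qquad D=H-G.$$

The vector $y$ lies in the kernels of $G$ and $H$. Hence the second condition in (4.3) reads $G(z)\le t\le H(z)$. By (4.2), there is $\delta'\in(0,1)$ with

$$G(z_\nu)\le(1-\delta')t_\nu,\qquad t_\nu\le H(z_\nu). \tag{4.4}$$

If $\kappa_0=\kappa_1=0$, then (4.3) holds for $z=\pm\alpha z_\nu$ and $t=\alpha^2t_\nu$, with the sign chosen so that $\ell(z)\le0$. Assume henceforth that some $\kappa_i$ is positive.

No point $u$ satisfies $G(u)<0<H(u)$. Otherwise we could take $\ell(u)\ne0$ and choose $s$ so that $Q_2(u+sy)=Q_2(u)+s\ell(u)$ is negative and arbitrarily close to zero. Since $G$ and $H$ are unchanged, all three $Q_i$ would be negative there.

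Proposition 1.2, applied to $G$ and $-H$, now gives a positive semidefinite convex combination. The weight of $G$ is nonzero because $H(z_\nu)>0$. Hence

$$G\ge\vartheta H\quad\text{for some }\vartheta\in[0,1), \tag{4.5}$$

where $\vartheta<1$ follows from (4.4).

*Step 4. Passage to a quadric.* By (4.4), at $z_\nu$ we have $D>0$ and $t_\nu+|G|+|H|=O(D)$. By (4.2), $q_2$ is bounded above there by a multiple of $t_\nu$. The identity $-\kappa_iq_2=q_i-(q_i+\kappa_iq_2)$ bounds $-q_2$ above by a multiple of $D$. Thus $q_2(z_\nu)=O(D(z_\nu))$.

Since $\ell\ne0$, there are zeros $\tilde z_\nu=z_\nu+O(D(z_\nu))$ of $q_2$. Since $D'(0)=0$,
$$D(\tilde z_\nu)=(1+o(1))D(z_\nu)>0.$$

Lemma A.1 supplies an analytic arc $z(\alpha)$ in $\{q_2=0\}$ along which $D>0$ and $\operatorname{ord}D\le4$. By (4.5), $0<D\le(1-\vartheta)H$ and $0\le G<H$ along this arc. Put $t=H(z(\alpha))$. Then $\operatorname{ord}t\le4$. Also $q_0$ and $q_1$ are constant multiples of $G$ and $H$ on the arc, so (4.3) holds. $\square$

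*Proof of Theorem 4.1.* We treat $j=1$ and then $j=2$. Assume there is no 2-arc. Let $x_\nu$ be a 3-descent, put $t=|x_\nu|$, and let $x_\nu/t\to y$. Set $J=\{i:\phi_i'(0)\ne0\}$. Lemma 4.1 covers $J=\varnothing$. Three cases remain.

(a) *All gradients are nonzero.* Choose $h$ with all $\phi_i'(0)h\ne0$. These numbers do not all have the same sign, and there are at most three of them. After replacing $h$ by $-h$ if necessary, exactly one is positive. Lemma 3.1 lowers $j$ by one.

(b) *Some $h$ satisfies $\phi_i'(0)h<0$ for all $i\in J$.* Replace $x_\nu$ by $x_\nu+\varepsilon t^2h$. For small $\varepsilon>0$ this is still a 3-descent, and now $\phi_i\le-c't^2$ for $i\in J$. Replace $\phi_i$ by $(y\cdot x)\phi_i$ for $i\in J$. The new family has vanishing gradients and a 3-descent with limit direction $y$.

If its quadratic terms were all negative at a point $u$, one of $\pm\alpha u$ would be a 2-arc for the old family. Hence Lemma 4.1 applies. Along the resulting arc $0<y\cdot x<1$, so the arc also serves the old family.

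(c) *After relabeling, $j=2$, $\phi_2'(0)=0$ and $\phi_0'(0)=-\kappa\phi_1'(0)\ne0$ with $\kappa>0$.* At $x_\nu$ the functions $\phi_0,\phi_1$ are negative and $\phi_0+\kappa\phi_1=O(t^2)$. Hence each is $O(t^2)$. Fix $h$ with $\phi_0'(0)h>0$. The line $x_\nu+\tau h$ meets $\{\phi_0=0\}$ at some $\tau>0$ and $\{\phi_1=0\}$ at some $\tau<0$, both $O(t^2)$. In each case the other of the two functions decreases. Moreover,

$$\phi_2(x_\nu+\tau h)=\phi_2(x_\nu)+\tau\phi_2'(x_\nu)h+O(t^4),$$

and the middle term is nonpositive for one of the two choices. Thus one of the hypersurfaces carries a 3-descent for the remaining two functions. Apply the case $j=1$ and Lemma 3.1.I. $\square$

## 5. Fourth derivatives with one inequality

**THEOREM 5.1.** *$N(4,1)\le12$.*

Throughout this section we suppose that $\phi_0,\phi_1$ have a 4-descent $x_\nu$ but no 12-arc. We derive a contradiction by constructing an $n$-arc with $n\le12$ in every case.

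**LEMMA 5.1.** *Both gradients vanish at the origin.*

*Proof.* If both are nonzero, case (a) above reduces the problem to $j=0$. If exactly one is nonzero, we may take $\phi_1=-s$, where $s$ is a coordinate. It then suffices to find an arc with $s\ge0$ and $\phi_0\le-c\alpha^4$, since we can add $\varepsilon\alpha^4$ to $s$.

The form $Q_0$ must be nonnegative on the half-space $s\ge0$, and hence everywhere. By Proposition 1.1, $\phi_0=|z|^2+g(s,w)$ with $g_2=\kappa s^2$ and $\kappa\ge0$. We may set $z=0$ in the descent. Let $t=|(s,w)|$.

If $\kappa=0$, then $g_3\ge0$ on the half-space. A limit direction $y$ of the descent has $g_3(y)=0$ and $g_4(y)<0$, and $\alpha y$ is the required arc.

If $\kappa>0$, the odd form $g_3(0,w)$ must vanish. Then $g=\kappa s^2+O(st^2+t^4)$, so $s=O(t^2)$ on the descent. If $(s/t^2,w/t)\to(\bar s,y)$, then $(\alpha^2\bar s,\alpha y)$ is the required arc. $\square$

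Put $e=\phi_1-\phi_0$ and $f_s=\phi_0+se$ for $0\le s\le1$. On the descent,

$$f_s\le-c|x|^4,\qquad(1-s)e\le|f_s|,\qquad-se\le|f_s|. \tag{5.1}$$

By Proposition 1.2, the set $\Sigma=\{s\in[0,1]:f_s''(0)\ge0\}$ is a nonempty closed interval. Most of our arcs will come from the next lemma.

**LEMMA 5.2.** *Let $X(\alpha,\xi)$ be smooth with $X(0,\xi)=0$. Suppose that, for all $\xi$ near $\bar\xi$,*

$$\alpha^{-n}f_s(X)\to f_*(\xi),\qquad\alpha^{-m}e(X)\to e_*(\xi)\qquad(\alpha\to0^+),$$

*with finite limits, and that $f_*(\bar\xi)<0$. Suppose also that either $\bar\xi$ is in the closure of the regular zeros of $e_*$, or $s=0$ and $\bar\xi$ is in the closure of $\{e_*<0\}$. Then there is an $n$-arc.*

*Proof.* Both quotients extend smoothly to $\alpha=0$. At a regular zero of $e_*$ near $\bar\xi$, the implicit function theorem gives $\xi(\alpha)$ with $e(X(\alpha,\xi(\alpha)))=0$. On this arc $\phi_0=\phi_1=f_s$. In the second case, fix a nearby $\xi$ with $e_*(\xi)<0$. Then $\phi_1<\phi_0=f_s$ on $X(\alpha,\xi)$. $\square$

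A critical zero with indefinite Hessian is always a limit of regular zeros. This follows from the Morse lemma on a suitable plane.

**LEMMA 5.3.** *The interval $\Sigma$ is not a single point.*

*Proof.* Suppose $\Sigma=\{s\}$. Interchanging the two functions if necessary, assume $s<1$. By Proposition 1.1, write $f=f_s=|z|^2+g(w)$ with $g=O(|w|^3)$. Put $t=|w|$. On the descent, $|z|^2+|f|=O(t^3)$. Let $E(w)$ be the quadratic term of $e(0,w)$.

*Case 1. Either $s=0$ and $E$ takes a negative value, or $s>0$ and $E$ is indefinite.* Apply Lemma 5.2 to $X=(0,\alpha y)$, and recall that $g_3$ is odd. If $s=0$, we find that $g_3$ vanishes on the open set $\{E<0\}$. If $s>0$, it vanishes on $\{E=0\}$. In the latter case $E$ is irreducible or is a product of two independent linear forms, so Proposition 1.3 applies. Thus $g_3=\ell E$ for a linear form $\ell$, and $\ell=0$ if $s=0$.

Put $\tilde f=f-\ell(w)e$. By (5.1), $\tilde f=(1+o(1))f$ on the descent. Also $\tilde f=|z|^2+O(|z|t^2+t^4)$, so $z=O(t^2)$ there.

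Now use $X=(\alpha^2\zeta,\alpha y)$, and let $(\bar\zeta,\bar y)$ be the limit of $(z/t^2,w/t)$. The quotient $\alpha^{-4}\tilde f(X)$ converges, and its limit is negative at $(\bar\zeta,\bar y)$. Further, $\alpha^{-2}e(X)\to E(y)$. By (5.1), $E(\bar y)\le0$, with equality if $s>0$. Since $\tilde f=f$ whenever $e=0$ or $s=0$, the proof of Lemma 5.2 gives a 4-arc.

*Case 2. All other possibilities.* Here we may assume $E\ge0$, interchanging the functions if $0<s<1$ and $E\le0$. Split the variable $w$ linearly into two parts, now called $(v,w)$, so that $E=|v|^2$, and take $t=|(v,w)|$. The quadratic term of $e$ has the form

$$|v|^2+z\cdot Aw+O(|z|^2+|z||v|).$$

The matrix $A$ is nonzero, since otherwise $s+\varepsilon\in\Sigma$ for small $\varepsilon>0$. Let $C(w)$ be the cubic term of $e(0,0,w)$, and write

$$g=g_3(0,w)+v\cdot q(w)+O(|v|^2t+t^4),$$

where $q$ is a vector of quadratic forms.

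If $g_3(0,\cdot)\ne0$, choose $y$ with $g_3(0,y)<0$ and $Ay\ne0$. For $X=(\alpha^2\zeta,0,\alpha y)$ we have $e_*=\zeta\cdot Ay+C(y)$, and Lemma 5.2 gives a 3-arc. Hence $g_3(0,\cdot)=0$.

Next take $X=(\alpha^4\zeta,\alpha^3\eta,\alpha^2y)$. Then

$$\alpha^{-6}e(X)\to e_*=|\eta|^2+\zeta\cdot Ay+C(y),\qquad\alpha^{-7}f(X)\to\eta\cdot q(y).$$

If $q\ne0$, choose $y$ with $q(y)\ne0$ and $Ay\ne0$. Put $\eta=-q(y)$ and solve $e_*=0$ for $\zeta$. This gives a 7-arc. Hence $q=0$.

On the descent, (5.1) now yields

$$|z|^2+|f|=O(|v|^2t+t^4),\qquad|v|^2=O(|z|t+t^3).$$

It follows that $z=O(t^2)$, $v=O(t^{3/2})$ and $f=O(t^4)$. Thus $x_\nu=X(t^{1/2},\xi_\nu)$ with $\xi_\nu\to\bar\xi$. The quotient $\alpha^{-8}f(X)$ converges, and its limit is negative at $\bar\xi$. By (5.1), $e_*(\bar\xi)\le0$, with equality if $s>0$. The Hessian of $e_*$ is everywhere indefinite, because $e_*$ is affine in $\zeta$ and $A\ne0$. Lemma 5.2 gives an 8-arc. $\square$

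*Proof of Theorem 5.1.* We have $\Sigma=[s_0,s_1]$ with $s_0<s_1$. Put $a=f_{s_0}$ and $b=f_{s_1}$, so that $b-a=(s_1-s_0)e$. Let $W$ be the intersection of the kernels of $a''(0)$ and $b''(0)$. It lies in the kernels of $Q_0$ and $Q_1$.

*Step 1. Normal form.* The cubic terms $a_3,b_3$ cannot both be negative at a point $y\in W$. Otherwise the cubic term of $f_s$ would be negative at $y$ for every $s\in\Sigma$. Proposition 1.2 would give $z$ with $Q_i(z)+C_i(y)<0$ for both $i$, and $\alpha^2y+\alpha^3z$ would be a 6-arc.

By oddness, $a_3b_3\le0$ on $W$. Lemma A.2 gives

$$a_3=\sigma p_a,\qquad b_3=-\sigma p_b\qquad\text{on }W.$$

Either $p_a,p_b$ are nonnegative constants (the *constant case*), or $\sigma$ is linear and $p_a,p_b$ are positive semidefinite quadratic forms (the *quadratic case*). Moreover, $\sigma\ne0$ unless $p_a=p_b=0$.

Let $w$ be the orthogonal projection of $x$ onto $W$. Interchanging $\phi_0$ and $\phi_1$ interchanges $a$ and $b$ and reverses the sign of $\sigma$. We may therefore assume $\sigma(w)\ge0$ on the descent.

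Choose linear coordinates $(z,v)$ on $W^\perp$ in which $a_2=|z|^2$ and $b_2=|v|^2+O(|z|^2)$. Either group of variables may be absent. On the descent, write $w=tu$ with $t=|w|$. Since $a+b<0$, we have $(z,v)=O(t^{3/2})$. Whenever this bound holds and $u$ is bounded,

$$a=|z|^2+(\sigma p_a)(w)+v\cdot q(w)+O(|z|t^2+t^4), \tag{5.2}$$

$$b=|v|^2-(\sigma p_b)(w)+O(|z|^2+|v|t^2+t^4), \tag{5.3}$$

where $q$ is a vector of quadratic forms. If also $z=O(t^2)$, then for a fixed polynomial $a_*$,

$$a=(\sigma p_a)(w)+v\cdot q(w)+t^4a_*(z/t^2,v/t^{3/2},u)+O(t^{9/2}). \tag{5.4}$$

*Step 2. An inequality.* We claim that, for some $K$,

$$|q(w)|^2p_b(w)\le K|w|^4p_a(w),\qquad w\in W. \tag{5.5}$$

It suffices to show that $|q|^2p_b$ vanishes wherever $p_a$ does. This is clear in the constant case. In the quadratic case, a nonnegative polynomial vanishing on $\ker p_a$ vanishes there to second order, and (5.5) follows by homogeneity.

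Suppose, then, that $p_a(y)=0$, $p_b(y)>0$ and $q(y)\ne0$. If $\sigma(y)\ne0$, which can be arranged in the constant case, we may take $\sigma(y)>0$. For $X=(0,\alpha^3\eta,\alpha^2y)$,

$$\alpha^{-7}a(X)\to\eta\cdot q(y),\qquad\alpha^{-6}(b-a)(X)\to|\eta|^2-(\sigma p_b)(y).$$

Lemma 5.2 gives a 7-arc.

If $\sigma$ is linear and $\sigma(y)=0$, take $X=(0,\alpha^2\eta,\alpha y+\alpha^2\xi)$. The limit of $\alpha^{-4}a(X)$ is $\eta\cdot q(y)$ plus a constant. The limit of $\alpha^{-4}(b-a)(X)$ is $-\sigma(\xi)p_b(y)$ plus a function of $\eta$. Choose $\eta$ to make the first limit negative, and then $\xi$ to make the second zero. Lemma 5.2 gives a 4-arc. This proves (5.5).

*Step 3. Estimates on the descent.* Put $\rho=((\sigma p_b)(w))^{1/2}$ and $\Gamma=(\sigma p_a)(w)\ge0$. By (5.3), $|v|=O(\rho+|z|+t^2)$. By (5.5), $\rho|q(w)|=O(t^2\Gamma^{1/2})$. Since $a<0$, (5.2) gives

$$|z|^2+\Gamma+|a|=O\big(t^2(\Gamma^{1/2}+|z|+t^2)\big).$$

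Hence $z=O(t^2)$, while $\Gamma$, $a$, $\rho|q(w)|$ and $v\cdot q(w)$ are $O(t^4)$. We may assume that

$$u\to y,\qquad\frac z{t^2}\to\zeta,\qquad\frac{(\sigma p_a)(u)}t\to\gamma_a\in[0,\infty),\qquad\frac{(\sigma p_b)(u)}t\to\gamma_b\in[0,\infty].$$

*Step 4. The case $\gamma_b<\infty$.* Here $v=O(t^2)$, so $x_\nu=t_\nu u_\nu+t_\nu^2\xi_\nu$ with $\xi_\nu\to\xi\in W^\perp$. On $W$, each $C_i$ is a linear combination of $\sigma p_a$ and $\sigma p_b$. By Taylor's formula, $\lim\phi_i/t^4$ is therefore a fixed continuous function of $(y,\xi,\gamma_a,\gamma_b)$. Its value on the descent is negative.

It suffices to find polynomials $u(\alpha)$ and $t(\alpha)>0$ with $1\le\operatorname{ord}t\le3$ whose corresponding limits are arbitrarily close to $(y,\gamma_a,\gamma_b)$. Then $tu+t^2\xi$ is a 12-arc.

Let $h=\sigma(p_a+p_b)$. Both $\sigma p_a$ and $\sigma p_b$ vanish at $y$. If $\gamma_a=\gamma_b=0$, take $u=y$ and $t=\alpha$. Otherwise fix a large $\nu$, so that $h(u_\nu)>0$. Let $\tilde y$ be the last zero of $h$ on the segment from $y$ to $u_\nu$, and put

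$$u(\alpha)=\tilde y+\alpha(u_\nu-\tilde y),\qquad t(\alpha)=\frac{h(u(\alpha))}{\gamma_a+\gamma_b}.$$

Since $h$ is cubic, $\operatorname{ord}t\le3$.

It remains to check that the limit of $p_a/(p_a+p_b)$ along $u(\alpha)$ is close to its limit along the descent. If $(p_a+p_b)(y)>0$, this follows from continuity. Otherwise $y$ lies in the kernels of both quadratic forms, and the ratio on the open segment is constantly equal to its value at $u_\nu$.

*Step 5. The case $\gamma_b=\infty$.* Now $t^2=o(\rho)$, and we may assume $v/\rho\to\bar\theta$. By (5.3), $(b-a)/\rho^2\to|\bar\theta|^2-1$. By (5.1) with $s=s_0$, we have $|\bar\theta|\le1$, with equality if $s_0>0$.

Substituting $x=(t^2\zeta,\rho\theta,tu)$ in (5.4) gives

$$\frac a{t^4}=\frac{(\sigma p_a)(u)}t+\theta\cdot q(u)\Big(\frac{(\sigma p_b)(u)}t\Big)^{1/2}+a_*\big(\zeta,\theta\,((\sigma p_b)(u))^{1/2},u\big)+o(1). \tag{5.6}$$

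By Step 3, the right side with $\theta=\bar\theta$ has a negative limit along the descent. We shall find polynomials $u(\alpha)$ and $t(\alpha)>0$ such that:

- $\operatorname{ord}t\in\{2,3\}$;
- the corresponding $\rho(\alpha)$ is smooth, and $t^2=o(\rho)$;
- the right side of (5.6) converges for all $\theta$, with negative limit at $\bar\theta$.

Lemma 5.2 then applies to $X(\alpha,\theta)=(t^2\zeta,\rho\theta,tu)$, with $e_*$ a positive multiple of $|\theta|^2-1$. It gives a 12-arc.

Along the descent, $\sigma(u)>0$ and $p_a/p_b\to0$. In the constant case this forces $p_a=0$, and (5.5) forces $q=0$. We take $u(\alpha)=u_\nu$ for a large fixed $\nu$, and $t=\alpha^2$.

In the quadratic case, $y$ belongs to $Z=\ker p_a$. The form $p_b$ does not vanish identically on $Z$, since otherwise $p_b=O(p_a)$. By (5.5), $q$ vanishes on $Z$. Write $u_\nu=y_\nu+\xi_\nu$ with $y_\nu\in Z$ and $\xi_\nu\perp Z$. Since $\gamma_a<\infty$, we may assume that
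$$\xi_\nu\big(\sigma(u_\nu)/t_\nu\big)^{1/2}\to\xi.$$
Along the descent, the first two terms of (5.6) then tend to

$$p_a(\xi)+p_b(y)^{1/2}\,\theta\cdot q'(y)\xi. \tag{5.7}$$

Choose $\tilde y\in Z$ near $y$ and $\tilde\xi$ near $\xi$ so that $p_b(\tilde y)>0$ and $\sigma(\tilde y+\alpha\tilde\xi)>0$ for small $\alpha>0$. This is possible. If $\sigma|_Z\ne0$, use $\sigma(y)\ge0$ to arrange $\sigma(\tilde y)>0$. If $\sigma|_Z=0$, use $\sigma(\xi)\ge0$ to arrange $\sigma(\tilde\xi)>0$. Put

$$u=\tilde y+\alpha\tilde\xi,\qquad t=\alpha^2\sigma(u).$$

Then $\operatorname{ord}t\in\{2,3\}$, and $\rho=t^2p_b(u)^{1/2}/\alpha$ is smooth with $t^2=o(\rho)$. The first two terms of (5.6) tend to (5.7) with $(\tilde y,\tilde\xi)$ in place of $(y,\xi)$. The third term is continuous in $u$. Hence the limit at $\bar\theta$ remains negative. $\square$

## 6. Lower bounds

Given functions $e,h,g$, define

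$$\mathscr T(e,h,g)=(e-g,\ h-g,\ -e-h-g).$$

If all three components are negative, then $g>0$ and $|e|,|h|<2g$. Their maximum is always at least $-g$, and all three equal $-g$ when $e=h=0$.

*Example 6.1.* For $r=3,4$, let $\phi_0=w^{r-1}-2t^r$ and $\phi_1=t^r-w^{r-1}$. The curve $w^{r-1}=\frac32t^r$ carries an $r$-descent. Along an $n$-arc, $w^{r-1}\asymp t^r$, so $r-1$ divides $\operatorname{ord}t$. Since $F\ge-t^r/2$, we get $n\ge r(r-1)$. Hence $N(3,1)\ge6$ and $N(4,1)\ge12$.

*Example 6.2.* Let

$$(\phi_0,\phi_1,\phi_2)=\mathscr T(tz-w^2,\ z^2-3t^3,\ t^3).$$

The curve $tz=w^2$, $z^2=3t^3$ carries a 3-descent. Along an $n$-arc, $t>0$ and $z^2\asymp t^3$. Then $|tz-w^2|<2t^3$ gives $w^2\asymp t^{5/2}$, so 4 divides $\operatorname{ord}t$. Since $F\ge-t^3$, we get $N(3,2)\ge12$.

For the infinite entries we use a chain of equations that forces a high order of contact. This is a standard device in examples with large Łojasiewicz exponent; see [14]. The additional difficulty is to encode the chain in at most four functions while excluding arcs of low order in every direction. We use the Chebyshev recurrence because its solutions $\zeta^s$, $|\zeta|=1$, lie on a sphere. One quadratic inequality then allows the degree of the remaining functions to be lowered.

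**THEOREM 6.1.** *Let $m\ge2$, and let $(r,j)$ be one of $(6,0)$, $(5,1)$, $(4,2)$, $(3,3)$. There are $j+1$ polynomials of degree at most $r$, in at most $2m+2$ variables, that have an $r$-descent and no $n$-arc with $n<rm$.*

*Proof.* The variables are $t\in\mathbb R$ and $u_1,\dots,u_m\in\mathbb C$, together with one more real variable $b$ when $r=3$. Put $u_0=t$ and $w=\operatorname{Re}u_1$. With sums over $1\le s\le m-1$, define

$$P=\sum|t(u_{s+1}+u_{s-1})-2wu_s|^2,\qquad S=\sum|u_s|^2-(m-1)t^2,$$

$$A=\sum|u_{s+1}+u_{s-1}|^2+4(m-1)w^2,\qquad B=\sum\operatorname{Re}\big[(u_{s+1}+u_{s-1})\bar u_s\big].$$

Expanding the squares gives

$$t^2A-4twB=P-4w^2S. \tag{6.1}$$

Write $\omega^m=\sum_{s=0}^mc_sT_s(\omega)$ in terms of Chebyshev polynomials, and put $U=\sum_{s=0}^mc_s\operatorname{Re}u_s$.

For $t\ne0$ let $\omega=w/t$. The numbers $\operatorname{Re}u_s/t$ begin with $1,\omega$ and satisfy the Chebyshev recurrence with errors at most $\sqrt P/t^2$. These errors propagate with coefficients that are polynomials in $\omega$ of degree less than $m$. Hence, with $K_0$ depending only on $m$,

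$$|U/t-\omega^m|\le K_0(1+|\omega|^m)\sqrt P/t^2. \tag{6.2}$$

Let $K$ be a large constant, to be fixed below, and put $V=U^2/K^2$. The four families are

$$\begin{aligned}
r=6:&\quad P+(tU-Kt^3)^2-t^6;\\
r=5:&\quad t^5-t^2V,\quad P+t^2V-3t^5;\\
r=4:&\quad t^4-tV,\quad tA-4wB+tV-3t^4,\quad S-t^3;\\
r=3:&\quad\mathscr T(e,h,g),\quad S-t^3,
\end{aligned}$$

where

$$e=16\sqrt m\,(bt-B),\qquad h=V-20mt^3,\qquad g=t^3-A+4wb.$$

*Existence of a descent.* For $t>0$, take $u_s=t\zeta^s$ with $|\zeta|=1$, and $b=B/t$. Then $P=S=0$ and $U=t(\operatorname{Re}\zeta)^m$, and the norm of the point is comparable to $t$. For small $t$ we can choose $\zeta$ so that $U=Kt^2$ if $r=6$, so that $V=2t^3$ if $r=4,5$, and so that $h=0$ if $r=3$. By (6.1), $F=-t^r$ at these points.

*Estimates where $F<0$.* Put $\tau=|t|$ if $r=6$, and $\tau=|t|^{1/2}$ otherwise. We claim that $F<0$ and $|t|\le1$ imply $t\ne0$ and

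$$\sqrt P\le K_1t^2\tau,\qquad(K-1)\tau\le|U/t|\le K_2\tau,\qquad F\ge-K_2|t|^r, \tag{6.3}$$

where $K_1$ depends only on $m$, and $K_2$ depends on $m$ and $K$.

For $r=6$ this is immediate. For $r=5$, we have $t>0$, $P<3t^5$ and $t^3<V<3t^3$.

For $r=3,4$, the inequality $S<t^3$ gives $t\ne0$ and $w^2\le mt^2$. If $r=4$, the first function gives $t>0$ and $V>t^3$. Multiplying the second by $t$ and using (6.1) gives $P+t^2V<(3+4m)t^5$. These bounds imply (6.3).

If $r=3$, then $g>0$ and $|e|,|h|<2g$. By (6.1),

$$t^2g=t^5-P+4w^2S+\frac{wte}{4\sqrt m}.$$

The last term is at most $t^2g/2$. Therefore

$$0<\tfrac12t^2g+P\le t^3(t^2+4w^2).$$

It follows that $t>0$, $P\le(1+4m)t^5$ and $g\le(2+8m)t^3$. Then $|h|<2g$ gives $t^3<V<40mt^3$. This proves (6.3) in all cases.

*The order of an arc.* Fix $K=2+2K_0K_1$. By (6.2) and (6.3), $\omega\to0$ as we approach the origin within $\{F<0\}$. The same inequalities then give $|\omega|^m\asymp\tau$. Along an $n$-arc, (6.3) shows that $r\operatorname{ord}t\le n$, and

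$$m(\operatorname{ord}w-\operatorname{ord}t)=\operatorname{ord}t\quad\text{or}\quad\tfrac12\operatorname{ord}t.$$

Hence $m$ divides $\operatorname{ord}t$, and $n\ge rm$. $\square$

*Proof of the Main Theorem.* The finite values follow from Proposition 3.1, Theorems 4.1 and 5.1, and Examples 6.1 and 6.2. If $r\ge3$ and $r+j\ge6$, then $(r,j)$ dominates one of the four pairs in Theorem 6.1. By monotonicity, $N(r,j)=\infty$. $\square$

The gradients in these examples vanish. The next result shows that the same table, shifted by one column, governs problems satisfying the Mangasarian–Fromovitz constraint qualification.

**COROLLARY 6.1.** *Let $j\ge1$. Restrict Definition 2.1 to problems in which $\phi_0'(0)$ is nonzero on $\ker\psi'(0)$, and some $h\in\ker\psi'(0)$ satisfies $\phi_i'(0)h<0$ for $i=1,\dots,j$. The least sufficient order is then $N(r,j-1)$.*

*Proof.* Again take $k=0$. If there is no 1-arc, the nonzero linear form $\phi_0'(0)$ is nonnegative on the open cone of such vectors $h$. It is therefore positive there, and Lemma 3.1 gives the upper bound.

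Conversely, given functions $g_1,\dots,g_j$, consider minimizing $s$ subject to $g_i(x)-s\le0$. This problem belongs to the restricted class. An $r$-descent for the $g_i$ lifts to it by taking $s=-c|x|^r/2$. Each of its $n$-arcs projects to an $n$-arc for the $g_i$. $\square$

## 7. Concluding remarks

Through order two, the order of a multiplier rule equals the number of derivatives it exhausts. From order three on, the relation depends on the number of inequalities. The three exceptional finite values are attained on cusps whose coordinates vanish to orders $(2,3)$, $(3,4)$ and $(4,5,6)$. Theorems 4.1 and 5.1 show that additional variables never raise the required order in these cases.

In the infinite cases, Theorem 6.1 shows that the required order grows at least linearly with the dimension. We have not determined its true rate of growth. The proofs of the upper bounds use finite-dimensional compactness, and no claim is made for the Banach space setting of [5].

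## Appendix

The first lemma is an analogue, for a quadratic form on a quadric, of the descent parabola of [1].

**LEMMA A.1.** *Let $\ell\ne0$ be a linear form, and let $Q,D$ be quadratic forms. Suppose $D$ is positive at points of $M=\{\ell+Q=0\}$ arbitrarily near the origin. Then $M$ contains an analytic arc along which $D>0$ and $\operatorname{ord}D\le4$.*

*Proof.* Take $s=\ell$ as a coordinate. Near the origin, $M$ is an analytic graph over $\{s=0\}$ and is tangent to this hyperplane. If $D$ is positive somewhere on the hyperplane, lifting a line to $M$ gives order two.

Otherwise choose linear coordinates $(s,v,w)$ in which

$$D=s\,\mu(s,v,w)-|v|^2,\qquad Q(0,v,w)=Q^0(w)+v\cdot Bw+O(|v|^2),$$

with $\mu$ linear. Put $\mu^0(w)=\mu(0,0,w)$.

If $Q^0\mu^0\ne0$, choose $w$ where this odd form is negative. On the lift of $(0,\alpha w)$,
$$D=-\alpha^3Q^0(w)\mu^0(w)+O(\alpha^4).$$

If $Q^0\ne0$ and $\mu^0=0$, then $D$ depends only on $(s,v)$. It is positive at some $(\bar s,\bar v)$, necessarily with $\bar s\ne0$. Choose $w$ with $Q^0(w)\ne0$, and rescale $(\bar s,\bar v)$ so that $\bar s=-Q^0(w)$. On the lift of $(\alpha^2\bar v,\alpha w)$,
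$$D=\alpha^4D(\bar s,\bar v)+O(\alpha^5).$$

Finally let $Q^0=0$. On $M$ we have $s(1+o(1))=-v\cdot Bw+O(|v|^2)$. If $B=0$ or $\mu^0=0$, then $|s\mu|\le\frac12|v|^2$ on $M$ near the origin, contrary to the hypothesis. We can therefore choose $w$ with $\bar v=-\frac12\mu^0(w)Bw\ne0$. On the lift of $(\alpha^2\bar v,\alpha w)$,
$$D=\alpha^4|\bar v|^2+O(\alpha^5).\qquad\square$$

**LEMMA A.2.** *Let $a,b$ be real cubic forms with $ab\le0$. Then $a=\sigma p_a$ and $b=-\sigma p_b$, where either $\sigma$ is cubic and $p_a,p_b$ are nonnegative constants, or $\sigma$ is linear and $p_a,p_b$ are positive semidefinite quadratic forms. One can arrange that $\sigma\ne0$ unless $p_a=p_b=0$.*

*Proof.* This is clear if $a$ or $b$ is zero. Otherwise consider an irreducible factor of $ab$ that changes sign. By Proposition 1.3, it has a regular zero at which no other irreducible factor vanishes. Since $ab\le0$, its multiplicity in $ab$ is even.

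Thus the same sign-changing factors have odd multiplicity in $a$ and in $b$. Let $\sigma$ be their product. The forms $a/\sigma$ and $b/\sigma$ are nonzero and do not change sign, so their common degree is zero or two. Their signs are opposite. Choose the sign of $\sigma$ so that $a/\sigma\ge0$. $\square$

## REFERENCES

[1] A. A. AHMADI AND J. ZHANG, *Complexity aspects of local minima and related notions*, Adv. Math., 397 (2022); arXiv:2008.06148.

[2] A. ANANDKUMAR AND R. GE, *Efficient approaches for escaping higher order saddle points in non-convex optimization*, in Proc. 29th Conference on Learning Theory, 2016.

[3] S. BASU AND M.-F. ROY, *Quantitative curve selection lemma*, arXiv:1803.00505.

[4] A. BEN-TAL, *Second-order and related extremality conditions in nonlinear programming*, J. Optim. Theory Appl., 31 (1980), pp. 143–165.

[5] D. S. BERNSTEIN, *A systematic approach to higher-order necessary conditions in optimization theory*, SIAM J. Control Optim., 22 (1984), pp. 211–238.

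[6] J. BOCHNAK, M. COSTE AND M.-F. ROY, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[7] C. CARTIS, N. I. M. GOULD AND PH. L. TOINT, *Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization*, J. Complexity, 53 (2019); arXiv:1705.07285.

[8] R. CONNELLY AND H. SERVATIUS, *Higher-order rigidity—what is the proper definition?*, Discrete Comput. Geom., 11 (1994), pp. 193–200.

[9] L. L. DINES, *On the mapping of quadratic forms*, Bull. Amer. Math. Soc., 47 (1941), pp. 494–498.

[10] S. J. GORTLER, M. HOLMES-CERFON AND L. THERAN, *Higher order rigidity and energy*, arXiv:2506.03108.

[11] K. H. HOFFMANN AND H. J. KORNSTAEDT, *Higher-order necessary conditions in abstract mathematical programming*, J. Optim. Theory Appl., 26 (1978), pp. 533–568.

[12] L. HÖRMANDER, *The Analysis of Linear Partial Differential Operators III*, Springer-Verlag, Berlin, 1985.

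[13] A. D. IOFFE, *Necessary and sufficient conditions for a local minimum 3: second-order conditions and augmented duality*, SIAM J. Control Optim., 17 (1979), pp. 266–288.

[14] J. KOLLÁR, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999); arXiv:math/9904161.

[15] F. LEMPIO AND J. ZOWE, *Higher order optimality conditions*, in Modern Applied Mathematics: Optimization and Operations Research, B. Korte, ed., North-Holland, Amsterdam, 1982, pp. 147–193.

[16] E. J. MESSERLI AND E. POLAK, *On second order necessary conditions of optimality*, SIAM J. Control, 7 (1969), pp. 272–291.

[17] J.-P. PENOT, *Higher-order optimality conditions and higher-order tangent sets*, SIAM J. Optim., 27 (2017), doi:10.1137/16M1100551.

[18] Y. YUAN, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming, 47 (1990), pp. 53–63.
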